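# A SHORT PROOF OF A CORRECTED CENTRAL LIMIT THEOREM FOR SAMPLE-PATH ROOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Pasupathy (2009) asserts that sample-path roots, and their quality-gaps, have normal-mixture limits when the true equation has several roots. As printed, both of its conclusions are false, even for an i.i.d. average of quadratics. We prove a corrected theorem whose analytic part is a single application of the mean value inequality. We keep the original hypotheses: convergence in distribution of the sample-path root to a true root, invertible gradients at the true roots, locally uniform convergence of gradients, and a pointwise central limit theorem. After centering at the nearest true root, the joint normal-mixture limit holds if and only if selecting a root does not asymptotically bias the noise at that root. This condition is automatic when the limiting root is nonrandom, and for i.i.d. sample averages whose roots are computed from the current sample and converge in probability. We also determine every limit law that the original hypotheses allow.

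## 1 INTRODUCTION AND MOTIVATION

In a stochastic root-finding problem (SRFP), one seeks a zero of a function $g$ that is available only through an estimator $G_n$. Sample average approximation (SAA) returns a zero $X_n^*$ of $G_n$. Theorem 4 of Pasupathy (2009), the general central limit theorem (CLT) of that paper, allows $g$ to have many zeros. It supposes that $X_n^*$ converges in distribution to a random zero $X_\infty$. It then asserts that $\sqrt n\,(X_n^*-E[X_\infty])$ and $\sqrt n\,g(X_n^*)$ converge to $X_\infty$-mixtures of normal laws, with mean-zero components in the second case. We consider three questions.

- Q.1 Is this assertion true as printed?
- Q.2 What is its correct form, and how little is needed to prove it?
- Q.3 Which rules for selecting a root give the normal mixture, and what can other rules give?

The answer to Q.1 is no (Example 1), so the literal statement cannot be proved. The centering must be changed, and the mixture conclusion needs a condition on how the root is selected. Theorem 1 answers Q.2 with a condition that is necessary as well as sufficient for the joint limit. Theorems 2 and 3 address Q.3.

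Pasupathy (2009) omits proofs, and we know of no later proof of its multiple-root statement. The closest arguments concern one root; see Pasupathy (2010) for the SAA setting, and Jacod and Sørensen (2018, Theorem 2.11) for a general continuously differentiable version. There are two standard routes. The first expands $G_n$, shows that the resulting random matrix converges, and inverts it (van der Vaart 1998, Chapter 5). The second assumes or verifies stochastic equicontinuity of $\sqrt n\,(G_n-g)$, derives a rate by absorbing a remainder, and then linearizes (Huber 1967; van der Vaart and Wellner 1996, Theorem 3.3.1).

The idea of studying $G_n-g$ and absorbing the remainder comes from the second route. Our simplification is to estimate the quality-gap first, which reduces that route to the pathwise inequality (4) below. No random matrix is inverted, and no equicontinuity condition is verified. Nor do we use continuity of gradients, a fixed-point theorem, or a joint CLT across roots. For one root this is a modest shortening of a classical argument. The same inequality also handles any number of roots and any selection rule.

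Section 2 gives the assumptions and the counterexample. Section 3 identifies the root being estimated, Section 4 proves the CLT, and Section 5 treats selection rules. Section 6 contains closing remarks.

## 2 PROBLEM STATEMENT AND NOTATION

The problem is the following.

**Given:** A Borel function $g:\mathfrak D\to\mathbf R^q$ on $\mathfrak D\subset\mathbf R^q$, with zero set $\pi^*$; jointly measurable random functions $G_n:\mathfrak D\to\mathbf R^q$; and random vectors $X_n^*$ with $G_n(X_n^*)=0$.

**Find:** The limit laws, at scale $n^{-1/2}$, of the error in $X_n^*$ and of $g(X_n^*)$.

We use this notation: (i) $B(a,r)$ is the open ball with center $a$ and radius $r$; (ii) $\|\cdot\|$ is the Euclidean or operator norm; (iii) $\nabla$ denotes the Jacobian matrix; (iv) $\xrightarrow{d}$ is convergence in distribution, and $o_p(1)$ is a term tending to zero in probability; (v) wp1 means with probability one; (vi) $Z_n(a)=-\sqrt n\,G_n(a)$ is the scaled noise at a root $a$.

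Our assumptions follow. A.1–A.3 are required for each $a\in\pi^*$.

- **A.0** $X_n^*\xrightarrow{d}X_\infty$, where $X_\infty\in\pi^*$ wp1. Write $p_a=\Pr\{X_\infty=a\}$.
- **A.1** The function $g$ is differentiable on a ball around $a$, and $J_a=\nabla g(a)$ is invertible.
- **A.2** There is a radius $\rho_a>0$, possibly random, such that wp1 the functions $g$ and $G_n$ are differentiable on $B(a,\rho_a)$ and
$$\eta_n(a):=\sup_{x\in B(a,\rho_a)}\|\nabla G_n(x)-\nabla g(x)\|\to0.$$
- **A.3** The law of $Z_n(a)$ converges weakly to $\gamma_a:=N(0,\Sigma_a)$. The matrix $\Sigma_a$ may be singular.

These are the hypotheses of Pasupathy (2009, Theorem 4), with the pointwise CLT needed only at roots. We read "nonzero" gradients there as invertible, since the stated conclusion inverts them, and we read convergence of laws as weak convergence.

The proofs use textbook facts only. The main two are:

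- *Mean value inequality.* If $H$ is differentiable on a ball and $\|\nabla H\|\le\eta$ there, then $H$ is $\eta$-Lipschitz there.
- *Mapping theorem.* If $\xi_n\xrightarrow{d}\xi$ and a Borel map $\psi$ is continuous at $\xi$ wp1, then $\psi(\xi_n)\xrightarrow{d}\psi(\xi)$.

See Billingsley (1999) for the latter and for the Slutsky, portmanteau, and Prokhorov theorems. Note that $\eta_n(a)$ is the Lipschitz constant of $G_n-g$ on $B(a,\rho_a)$. It is therefore a supremum over pairs of rational points, and is measurable.

**Example 1 (the printed statement fails).** Let $s_n$ be the mean of $n$ i.i.d. uniform variables on $[-1/2,1/2]$. On $\mathfrak D=\mathbf R$, put
$$g(x)=x^2-1,\qquad G_n(x)=x^2-1-s_n(1+2x).$$
The zeros of $G_n$ are $s_n\pm\sqrt{s_n^2+s_n+1}$. Let $X_n^*$ be the one nearer the origin. This is the smaller zero if $s_n>0$ and the larger if $s_n<0$. By symmetry of $s_n$, A.0 holds with $X_\infty$ uniform on $\{-1,1\}$. Both gradients are nonzero for $|x|>1/2$, and their difference is $-2s_n\to0$ wp1. The pointwise CLT holds with $\Sigma_x=(1+2x)^2/12$.

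Since $G_n(-1/2)<0$, the point $-1/2$ separates the two zeros. Hence
$$g(X_n^*)=s_n(1+2X_n^*)<0\quad\text{wp1, for every }n.$$
So $\sqrt n\,g(X_n^*)$ cannot converge to the asserted law $\frac12N(0,\frac34)+\frac12N(0,\frac1{12})$, which gives mass $1/2$ to $(0,\infty)$. Also, $\sqrt n\,|X_n^*-E[X_\infty]|\to\infty$ wp1. Both conclusions fail.

The second failure is general. If $\sqrt n\,(X_n^*-E[X_\infty])$ converges in distribution, then $X_n^*\to E[X_\infty]$ in probability, so $X_\infty$ is nonrandom. In every other case the centering must be random.

## 3 CONSISTENCY

We center at the true root that $X_n^*$ is near. By A.1, $g(x)=J_a(x-a)+o(\|x-a\|)$ as $x\to a$. With $c_a=2\|J_a^{-1}\|$, there is therefore an $r_a>0$ such that
$$\|x-a\|\le c_a\|g(x)\|\qquad\text{for }x\in B(a,2r_a).\tag{1}$$
This ball contains no other root. Thus the balls $B_a=B(a,r_a)$ are disjoint, and $\pi^*$ is countable.

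Define $\ell(x)=a$ for $x\in B_a$, and let $\ell$ equal some fixed root outside these balls. Inside the balls, $\ell(x)$ is the root nearest to $x$. We call $A_n=\ell(X_n^*)$ the *selected root*.

**Lemma 1.** *Assume A.0 and A.1. Then $X_n^*-A_n=o_p(1)$, and $\Pr\{A_n=a\}\to p_a$ for every $a\in\pi^*$.*

*Proof.* The map $\ell$ is constant near each root. Apply the mapping theorem to $x-\ell(x)$ and to $\mathbf 1\{\ell(x)=a\}$. ∎

Since $\sum_ap_a=1$, for each $\varepsilon>0$ there is a finite set of roots that contains $A_n$ with probability at least $1-\varepsilon$ for all large $n$. This allows us to work with one root at a time.

## 4 SPEED OF CONVERGENCE

We collect the solution, its scaled error, and its scaled residual in
$$T_n=\big(X_n^*,\ \sqrt n\,(X_n^*-A_n),\ \sqrt n\,g(X_n^*)\big).$$
Let $W$ be a random vector whose conditional law, given $X_\infty=a$, is $\gamma_a$.

**Theorem 1.** *Assume A.0–A.3.*

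*(i) However the root $X_n^*$ is selected,*
$$\sqrt n\,g(X_n^*)=Z_n(A_n)+o_p(1),\qquad \sqrt n\,(X_n^*-A_n)=J_{A_n}^{-1}Z_n(A_n)+o_p(1).\tag{2}$$

*(ii) The convergence $T_n\xrightarrow{d}(X_\infty,J_{X_\infty}^{-1}W,W)$ holds if and only if*

> **(S)** *for each $a$ with $p_a>0$, the conditional law of $Z_n(a)$ given $A_n=a$ converges weakly to $\gamma_a$.*

*In particular, under (S),*
$$\sqrt n\,(X_n^*-A_n)\xrightarrow{d}\sum_ap_a\,N\big(0,J_a^{-1}\Sigma_a(J_a^{-1})^T\big),\qquad \sqrt n\,g(X_n^*)\xrightarrow{d}\sum_ap_a\,N(0,\Sigma_a),\tag{3}$$
*where the sums denote mixtures of laws.*

*Proof.* (i) By the remark after Lemma 1, it suffices to prove (2) on $\{A_n=a\}$ for a fixed root $a$. By Lemma 1 and A.2, after discarding an event of vanishing probability, we have $\|X_n^*-a\|<\min(r_a,\rho_a)$ and $c_a\eta_n(a)\le1/2$ there.

The function $G_n-g$ equals $G_n(a)$ at $a$ and $-g(X_n^*)$ at $X_n^*$. The mean value inequality and (1) give
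$$\|g(X_n^*)+G_n(a)\|\ \le\ \eta_n(a)\,\|X_n^*-a\|\ \le\ c_a\eta_n(a)\,\|g(X_n^*)\|.\tag{4}$$
Hence $\|g(X_n^*)\|\le2\|G_n(a)\|$. Substituting this in (4) and (1),
$$\|\sqrt n\,g(X_n^*)-Z_n(a)\|\le2c_a\eta_n(a)\|Z_n(a)\|,\qquad \sqrt n\,\|X_n^*-a\|\le2c_a\|Z_n(a)\|.$$
Since $Z_n(a)$ is tight, the first bound proves the first half of (2). The second bound and differentiability of $g$ at $a$ give $\sqrt n\,g(X_n^*)=J_a\sqrt n\,(X_n^*-a)+o_p(1)$, which proves the second half.

(ii) Let $p_a>0$. Conditioning on $\{A_n=a\}$ preserves $o_p(1)$ terms, because this event has probability tending to $p_a$. So, conditionally on it,
$$T_n=\big(a,\ J_a^{-1}Z_n(a),\ Z_n(a)\big)+o_p(1).\tag{5}$$
Under (S), Slutsky's theorem gives the required limit conditionally on $A_n=a$. Averaging over $a$, using Lemma 1 and the remark after it, gives the unconditional limit.

Conversely, suppose $T_n$ has the stated limit, and let $f$ be bounded and continuous. Apply the mapping theorem to the bounded function $(x,u,v)\mapsto\mathbf 1\{\ell(x)=a\}f(v)$ and take expectations. This shows that the conditional law of $\sqrt n\,g(X_n^*)$ given $A_n=a$ tends to $\gamma_a$. By (5), so does that of $Z_n(a)$. ∎

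Part (ii) makes precise the interpretation offered by Pasupathy (2009): a root is drawn according to $X_\infty$, and a normal error is added to it. The second limit in (3) is that paper's second conclusion. The first is its first conclusion with the centering corrected, so that the components have mean zero, and with $\nabla G_n$ replaced by its limit $\nabla g$. Condition (S) says that A.3 survives conditioning on the selected root.

## 5 ROOT SELECTION AND SHARPNESS

The proof of the corrected theorem is complete. We next verify (S) in three common situations. The third is a form of the mixing property of normalized sums (Rényi 1958), and we use the classical device of dropping an initial block of the sample.

**Theorem 2.** *Assume A.0–A.3. Then (S), and hence (3), holds in each of the following cases.*

*(i) $X_\infty$ is nonrandom.*

*(ii) There are $\pi^*$-valued random variables $L_n$, with $L_n$ independent of $G_n$, such that $\Pr\{A_n\ne L_n\}\to0$.*

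*(iii) $G_n=n^{-1}\sum_{i=1}^nY_i$ for one sequence of i.i.d. random functions $Y_i$; each $X_n^*$ is a measurable function of $(R,Y_1,\dots,Y_n)$, where $R$ is independent of that sequence; and $X_n^*\to X_\infty$ in probability.*

*Proof.* Fix $a$. It suffices to find independent $L_n$ and $Z_n'$ with $\Pr\{A_n\ne L_n\}\to0$ and $Z_n'-Z_n(a)=o_p(1)$. Indeed, for bounded Lipschitz $f$ we then have
$$E[f(Z_n(a))\mathbf 1\{A_n=a\}]=E[f(Z_n')]\Pr\{L_n=a\}+o(1)\to p_a\int f\,d\gamma_a.$$
In cases (i) and (ii) take $Z_n'=Z_n(a)$, with $L_n=X_\infty$ in case (i). In case (iii), put $m=\lfloor\sqrt n\rfloor$ and take
$$L_n=A_m,\qquad Z_n'=-n^{-1/2}\sum_{m<i\le n}Y_i(a)=Z_n(a)-\sqrt{m/n}\,Z_m(a).$$
These are independent, and the last term is $o_p(1)$ by A.3. Finally,
$$\Pr\{A_n\ne X_\infty\}\le\Pr\{\|X_n^*-X_\infty\|\ge r_{X_\infty}\}\to0,$$
so $\Pr\{A_n\ne A_m\}\to0$. ∎

Case (i) is the only one in which centering at $E[X_\infty]$ can work. Theorem 1 covers it with no added hypothesis.

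Without (S), selection reweights each normal component. Such laws are familiar in selective inference; see Tian and Taylor (2018) and Rasines and Young (2023). Theorem 3 shows that they are exactly the limits that A.0–A.3 allow.

**Theorem 3.** *(i) Assume A.0–A.3. Then $\{T_n\}$ is tight. Every subsequential limit has the form $(X,J_X^{-1}V,V)$, where $X$ has the law of $X_\infty$ and*
$$\Pr\{X=a,\ V\in dz\}=w_a(z)\,\gamma_a(dz)\tag{6}$$
*for Borel functions $w_a:\mathbf R^q\to[0,1]$ with $\int w_a\,d\gamma_a=p_a$.*

*(ii) Conversely, let $g$ satisfy A.1. For $a\in\pi^*$, let $\gamma_a$ be centered normal laws and $w_a:\mathbf R^q\to[0,1]$ Borel functions with $\sum_a\int w_a\,d\gamma_a=1$. Then there are $G_n$ (not necessarily sample averages) and roots $X_n^*$ that satisfy A.0–A.3 and for which $T_n$ converges to the limit specified by (6).*

*Proof.* (i) Tightness follows from A.0, A.3, (2), and the remark after Lemma 1. Let $(X,U,V)$ be a subsequential limit. By (2) and the mapping theorem, $U=J_X^{-1}V$. For bounded Lipschitz $f\ge0$, along the subsequence,
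$$E[f(V)\mathbf 1\{X=a\}]=\lim E[f(Z_n(a))\mathbf 1\{A_n=a\}]\le\lim E[f(Z_n(a))]=\int f\,d\gamma_a.$$
Thus the measure $\Pr\{X=a,V\in\cdot\}$ is at most $\gamma_a$. Let $w_a$ be its Radon–Nikodym derivative.

(ii) Put $p_a=\int w_a\,d\gamma_a$, and draw $X$ with these probabilities. Given $X$, draw independent vectors $V_a$, $a\in\pi^*$, with law $w_a\gamma_a/p_a$ if $a=X$ and law $(1-w_a)\gamma_a/(1-p_a)$ otherwise. A zero denominator arises with probability zero. Each $V_a$ has unconditional law $\gamma_a$, and $(X,V_X)$ satisfies (6).

Let $x_{n,a}=a+J_a^{-1}V_a/\sqrt n$ if this point lies in $B_a$, and $x_{n,a}=a$ otherwise. Define
$$G_n(x)=g(x)-g(x_{n,\ell(x)}),\qquad X_n^*=x_{n,X}.$$
Then $G_n(X_n^*)=0$, $A_n=X$, and $X_n^*\to X$ wp1. The function $G_n-g$ is constant on each $B_a$, which gives A.2. Also $Z_n(a)=\sqrt n\,g(x_{n,a})\to V_a$ wp1, which gives A.3. Finally, $T_n\to(X,J_X^{-1}V_X,V_X)$ wp1. ∎

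The normal mixture corresponds to the constant weights $w_a\equiv p_a$. Example 1 has $w_1(z)=w_{-1}(z)=\mathbf 1\{z<0\}$.

## 6 REMARKS

Under A.0–A.3, selection can change the shape of the limit law, but the error and the quality-gap remain $O_p(n^{-1/2})$. For sample sizing when (S) is in doubt, Theorem 3(i) gives, for every $t>0$,
$$\limsup_{n\to\infty}\Pr\{\sqrt n\,\|g(X_n^*)\|\ge t\}\le\sum_a\min\big(p_a,\ \gamma_a\{z:\|z\|\ge t\}\big).$$
To see this, take a subsequence that attains the upper limit and along which $T_n$ converges. Then apply the portmanteau theorem and (6).

All the results here require an invertible Jacobian at each root. We make no claim about singular roots, or about the other theorems of Pasupathy (2009).
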